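# The Exact Cost of a Functional Covariate in Extreme Risk Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme conditional risk is usually estimated by filtering the data through a location–scale model and treating the residuals as if they were the innovations. We determine exactly what this step costs when the covariate is a curve. Suppose that the innovations have tail index $\gamma$ and that their $k\asymp n^\kappa$ largest values are approximately Pareto. We prove that the local asymptotic minimax variance for estimating $\gamma$ is $\gamma^2\prod_{j=1}^J\{1+1/(j\gamma)\}^2$, where $J$ is the number of positive integers smaller than $\kappa/\{2\gamma(1-\kappa)\}$. The lower bound holds for independent curves and for operators with any fixed number of bounded derivatives. It is attained by an explicit correction of the Hill estimator, under arbitrary serial dependence of the curves. When a first-stage fit of accuracy $r_n$ is supplied, we find the bound as a function of $r_n$. The usual sufficient condition $\sqrt k\,r_n\to0$ for the oracle limit is then replaced by $\sqrt k\,r_n^2(k/n)^\gamma\to0$, which is sharp up to subpolynomial factors. Over a class with second-order parameter $\rho$, we obtain the asymptotic length of the shortest equal-tailed confidence interval of fixed width in closed form. The oracle rate is always attainable, and the oracle constant is attainable if and only if $|\rho|\le\gamma$. We also find the optimal accuracy with which extreme Value-at-Risk forecasts can be calibrated.

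## 1. Introduction

Capital requirements depend on loss quantiles so remote that few observations bear on them directly. Since McNeil and Frey (2000), the standard approach has two steps. One first removes the conditional mean and volatility, and then applies the estimators of Hill (1975) and Weissman (1978) to the residuals. Chaouch and Bouchentouf (2026) develop this approach for the model
$$Y_t=m(X_t)+\sigma(X_t)\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$
in which $X_t$ is an intraday return curve. Their main theoretical conclusion is that, under rate conditions, the estimation of $m$ and $\sigma$ has no asymptotic cost.

For a covariate that is truly infinite-dimensional, their conditions allow only $k=n^{o(1)}$ upper order statistics (Remark 4.1). Their simulations also show a gap between the feasible and oracle estimators that widens as the tail becomes lighter. This paper asks whether such a gap is a defect of one procedure or a property of the model, and how large it must be.

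Two lines of work bear on the question. The first gives sufficient conditions under which residuals may replace innovations. It includes Resnick and Stărică (1997) for autoregressions and Martins-Filho, Yao and Torero (2018) for nonparametric regression. General conditions are given by Girard, Stupfler and Usseglio-Carleve (2021) and by Pere, Ilmonen and Viitasaari (2025). For heavy tails they require $\sqrt k\,r_n\to0$, where $r_n$ bounds the relative error of the residuals. These results do not say what can be achieved when the condition fails.

The second line concerns optimality for a directly observed sample. Hall and Welsh (1984) found the best rate, Drees (2001) obtained sharp risk bounds from a Gaussian limit experiment, and Beirlant, Bouquiaux and Werker (2006) gave semiparametric lower bounds. Removing a bias term of power form is known to inflate the variance (Feuerverger and Hall, 1999). The closest result to ours is due to Zhou (2026). When the tail is assumed to contain several unknown power terms, Zhou bounds the length of confidence sets from below by a Müntz product.

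The product in our variance formula is of that classical type. In (1.1), however, the tail of $\varepsilon_t$ is not assumed to contain such terms. They are created by the error in $m$, and one might hope to estimate them from the $n$ observations in the centre of the distribution. The problem is to decide which of them remain unknown after the whole sample has been used. We know of no earlier result of this kind.

The paper makes three contributions. First, we obtain the efficiency bound for the tail index in (1.1), together with an estimator that attains it. With a functional covariate the bound equals the Hill variance $\gamma^2$ if and only if $\kappa\le2\gamma/(1+2\gamma)$, and it jumps infinitely often as $\kappa\uparrow1$. Second, we show that the loss is not a consequence of fixing $k$. Over a second-order class, optimal confidence intervals are longer than those of the oracle by an explicit product of ratios of sines. Third, we show that the variance bound also governs the calibration of extreme Value-at-Risk (VaR) forecasts.

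### Layout of the paper

Section 2 describes the model and Section 3 defines the estimators. Section 4 states the results and Section 5 concludes. All proofs are in the appendices.

### Notation

We write $\alpha=1/\gamma$, $\overline F=1-F$ and $(a)_j=a(a+1)\cdots(a+j-1)$. The variable $\mathcal Z$ is standard normal, with distribution function $\Phi$. The constant $C$ may change from line to line. A *loss* is a continuous even function $\mathcal L\ge0$ that is nondecreasing on $[0,\infty)$ and constant outside a compact set.

## 2. Functional location–scale model and classes of heavy-tailed errors

### 2.1. The model

The covariate takes values in a separable Banach space $\mathcal E$ and has a fixed marginal law $P_X$, which may be treated as known. We study the upper tail, so that $Y_t$ is a loss.

**Assumption 1 (Dynamics).** Model (1.1) holds, and there is a filtration $(\mathcal G_t)$ with the following properties. The covariate $X_t$ is $\mathcal G_{t-1}$-measurable and has law $P_X$. The innovation $\varepsilon_t$ is $\mathcal G_t$-measurable, is independent of $\mathcal G_{t-1}$, and has law $F$ with mean $0$ and variance $1$.

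**Assumption 2 (Infinite dimension).** For every $D\ge1$ there is a bounded linear map $T:\mathcal E\to\mathbb R^D$ such that $TX_1$ has a bounded density.

Assumption 1 involves no mixing or ergodicity. Assumption 2 is needed only for the lower bounds. It holds for Brownian motion and for every Gaussian element whose covariance has infinite rank.

Fix any integer $q\ge1$. Let $\mathcal S$ be the set of pairs $(m,\sigma)$ of class $C^q$ such that $m$, $\sigma-1$ and their Fréchet derivatives up to order $q$ are bounded in norm by $1/2$. Let $\mathcal S(r)$ be the subset on which $\|m\|_\infty\vee\|\sigma-1\|_\infty\le r$.

### 2.2. Classes of innovations

Fix a smooth, positive, even density $f_0$ of variance one such that
$$f_0(y)=\alpha_0c_0|y|^{-\alpha_0-1}\quad\text{for }|y|\ge x_0,$$
where $\alpha_0=1/\gamma_0>2$ and $x_0\ge1$. Fix also $\chi\in(2,\alpha_0\wedge4)$. Both classes below consist of laws $F$ with mean $0$, variance $1$ and tail parameters $(\alpha,c)$ such that
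$$|\alpha-\alpha_0|+|c-c_0|\le(\log n)^{-2},\qquad \int|y|^\chi dF\le2\int|y|^\chi f_0 .\tag{2.1}$$

The first class expresses that $k$ order statistics can be used without bias. Let $k\asymp n^\kappa$ with $0<\kappa<1$, and let $\eta_n\to0$. We write $F\in\mathcal F_n$ if
$$\Big|\frac{\overline F(y)}{cy^{-\alpha}}-1\Big|\le\frac{\eta_n}{\sqrt k}\quad\text{for all }y\ge(1-\eta_n)u,\qquad u=(cn/k)^{\gamma}.\tag{2.2}$$
A fixed law that is second-order regularly varying, with parameter $\rho<0$ and auxiliary function $A$ such that $\sqrt kA(n/k)\to0$, satisfies (2.2) when $\eta_n\to0$ slowly. By (2.1), $u\sim u_0:=(c_0n/k)^{\gamma_0}$ uniformly over $\mathcal F_n$.

The second class does not refer to $k$. For $\beta,L>0$, we write $F\in\mathcal H_n$ if $F$ has density $\alpha cy^{-\alpha-1}\{1+h(y)\}$ on $[2x_0,\infty)$, with
$$\int_{2x_0}^\infty h(y)^2y^{2\beta-1}dy\le L^2.\tag{2.3}$$
This is an integrated form of the Hall–Welsh condition $h(y)=O(y^{-\beta})$, and it corresponds to $\rho=-\beta\gamma$.

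## 3. Estimation

### 3.1. First-stage estimation of $m(\cdot)$ and $\sigma(\cdot)$

A first stage supplies forecasts $\widehat m_t$ and $\widehat\sigma_t>0$, and an indicator $w_t\in\{0,1\}$ of the dates to be used. The indicator allows a burn-in period and the trimming of unusual curves. The residuals are
$$Z_t=\frac{Y_t-\widehat m_t}{\widehat\sigma_t}=M_t+\Sigma_t\varepsilon_t,\qquad M_t=\frac{m(X_t)-\widehat m_t}{\widehat\sigma_t},\quad \Sigma_t=\frac{\sigma(X_t)}{\widehat\sigma_t}.$$
Throughout, $r_n\to0$ and $r_n=n^{-\delta+o(1)}$ with $0\le\delta<\kappa/2$. This is the range in which $\sqrt k\,r_n$ diverges polynomially.

**Assumption 3 (First stage).** The triple $(w_t,\widehat m_t,\widehat\sigma_t)$ is $\mathcal G_{t-1}$-measurable, and $N=\sum_tw_t$ satisfies $N/n\to1$ in probability. With probability tending to one, $|M_t|\vee|\Sigma_t-1|\le r_n$ for all $t$ with $w_t=1$.

Lemma A.2 constructs such a first stage with $\delta=0$, uniformly over $\mathcal S$.

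### 3.2. Estimation of the tail index

Let $\bar Z=N^{-1}\sum_tw_tZ_t$. Let $\widehat u$ be the $(\lfloor kN/n\rfloor+1)$-th largest of the values $Z_t-\bar Z$ with $w_t=1$, and put
$$\mathbb T_n\varphi=\frac1k\sum_{t=1}^nw_t\,\varphi\Big(\frac{Z_t-\bar Z}{\widehat u}\Big)\mathbf 1\{Z_t-\bar Z>\widehat u\}.$$
For an integer $J\ge0$, define
$$P_a(x)=\log x-\sum_{j=0}^J\frac1{a+j}-\sum_{j=1}^J\frac1j\Big\{1+(-1)^j\binom Jj\frac{(a+j)_{J+1}}{(a)_{J+1}}\,x^{-j}\Big\}.\tag{3.1}$$
The function $a\mapsto(a)_{J+1}\mathbb T_nP_a$ is a polynomial of degree at most $J+1$. We let $\widehat\alpha$ be its largest real root and set $\widehat\gamma_J=1/\widehat\alpha$. For $J=0$ this is the Hill estimator computed from the centred residuals. Here and below, an estimator takes an arbitrary value on the event where it is undefined.

### 3.3. Extreme Value-at-Risk forecasts

Let $\widehat A_0,\dots,\widehat A_J$ solve the linear system
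$$\sum_{j=0}^J\widehat A_j\frac{\widehat\alpha+j}{\widehat\alpha+i+j}=\mathbb T_nx^{-i},\qquad i=0,\dots,J.\tag{3.2}$$
For a tail probability $p$, let $\widehat x$ be the largest solution of $\sum_j\widehat A_jx^{-\widehat\alpha-j}=Np/k$. The VaR forecast is $\widehat m_t+\widehat\sigma_t\widehat\mu$, where $\widehat\mu=\bar Z+\widehat u\widehat x$. For $J=0$ this is Weissman's extrapolation.

## 4. Main results

### 4.1. The efficiency bound for the tail index

Put
$$\Pi_J=\prod_{j=1}^J\Big(1+\frac1{j\gamma_0}\Big),\qquad J(\delta)=\#\Big\{j\ge1:\ j\gamma_0(1-\kappa)+(j\vee2)\delta<\frac\kappa2\Big\}.$$

**Theorem 4.1.** *Consider any sequence of models satisfying Assumptions 1 and 3, with $F\in\mathcal F_n$ and $r_n=o(\eta_n)$. If*
$$\sqrt k\;r_n^{(J+1)\vee2}\,u_0^{-(J+1)}\to0,\tag{4.1}$$
*then $\sqrt k(\widehat\gamma_J-\gamma)\xrightarrow{d}\mathcal N(0,\gamma_0^2\Pi_J^2)$.*

Condition (4.1) holds for $J=J(\delta)$, except possibly when equality occurs for some $j$ in the definition of $J(\delta)$. If $\delta=0$ it holds in that case too, because $r_n\to0$.

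**Theorem 4.2.** *Let the $X_t$ be independent, independent of the innovations, and satisfy Assumption 2. For every loss $\mathcal L$ and all estimators $\widetilde\gamma_n$ based on $(X_t,Y_t)_{t\le n}$,*
$$\liminf_{n\to\infty}\ \sup_{(m,\sigma)\in\mathcal S(r_n),\ F\in\mathcal F_n}\mathbb E\,\mathcal L\big(\sqrt k(\widetilde\gamma_n-\gamma)\big)\ \ge\ \mathbb E\,\mathcal L\big(\gamma_0\Pi_{J(\delta)}\mathcal Z\big).$$

On $\mathcal S(r_n)$, the first stage $(w_t,\widehat m_t,\widehat\sigma_t)=(1,0,1)$ satisfies Assumption 3. The two theorems therefore identify the best variance available from a first stage of accuracy $r_n$, in the sense of Balakrishnan, Kennedy and Wasserman (2023). In particular, the oracle limit holds when
$$\sqrt k\,r_n^2\,(k/n)^{\gamma_0}\to0,$$
and no estimator has that limit uniformly when this quantity diverges polynomially. Unlike the condition of Girard et al. (2021), ours requires the first stage to be predictable.

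When no first stage is supplied, we obtain the following solution for model (1.1).

**Corollary 4.1.** *Let Assumption 2 hold, and let $\eta_n\to0$ slowly enough, depending on $P_X$. Let $J$ be the number of positive integers smaller than $\kappa/\{2\gamma_0(1-\kappa)\}$. Then, for every loss $\mathcal L$,*
$$\lim_{n\to\infty}\ \inf_{\widetilde\gamma_n}\ \sup\ \mathbb E\,\mathcal L\big(\sqrt k(\widetilde\gamma_n-\gamma)\big)=\mathbb E\,\mathcal L(\gamma_0\Pi_J\mathcal Z),$$
*where the supremum is over all processes satisfying Assumption 1 with $(m,\sigma)\in\mathcal S$ and $F\in\mathcal F_n$.*

For example, let $\gamma_0=1/4$. There is no loss for $\kappa\le1/3$. The optimal standard deviation is five times that of the oracle Hill estimator for $1/3<\kappa\le1/2$, and fifteen times for $1/2<\kappa\le3/5$.

**Remark 4.1.** Chaouch and Bouchentouf (2026) assume that $k\log n/\{n\phi(h)\}\to0$ and $\sqrt k\,h^{b_1\wedge b_2}\to0$. Here $h$ is the bandwidth, $\phi$ the small ball probability, and $b_1,b_2$ the Hölder exponents. If distances are measured in the norm of $\mathcal E$, Assumption 2 gives $\phi(h)=O(h^D)$ for every $D$. This forces $h\ge n^{-o(1)}$ and hence $k=n^{o(1)}$. Corollary 4.1 shows that the oracle variance remains attainable up to $k\asymp n^{2\gamma_0/(1+2\gamma_0)}$, and for no larger power of $n$.

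**Remark 4.2.** A value of $J$ that is too large preserves (4.1) and costs only variance. The statistic $\mathbb T_n\log$ is consistent for $\gamma_0$ by Lemma A.3. Substituting it for $\gamma_0$ in $J(\delta)$ therefore selects the efficient order with probability tending to one, away from the jumps.

### 4.2. Optimal confidence intervals over a second-order class

Fix $z>0$. Let $\lambda_n$ be the infimum of all $\lambda$ for which some estimator $\widetilde\gamma$ satisfies
$$\mathbb P(\widetilde\gamma>\gamma+\lambda)\le\Phi(-z)\quad\text{and}\quad\mathbb P(\widetilde\gamma<\gamma-\lambda)\le\Phi(-z)\tag{4.2}$$
for every process obeying Assumption 1 with $(m,\sigma)\in\mathcal S$ and $F\in\mathcal H_n$. Define $\lambda_n^{\rm or}$ in the same way for the submodel in which $m=0$ and $\sigma$ is constant. In that submodel the innovations are observed up to a common scale factor.

**Theorem 4.3.** *Let Assumption 2 hold, and put $b=\alpha_0+2\beta$. Then*
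$$\lambda_n^{\rm or}\sim\gamma_0^2L\Big\{\frac{b^4\sin^3(\pi\alpha_0/b)}{\pi^3\alpha_0}\Big\}^{1/2}\Big(\frac{z^2}{2\beta c_0L^2n}\Big)^{\beta/b},$$
*and*
$$\frac{\lambda_n}{\lambda_n^{\rm or}}\longrightarrow\prod_{1\le j<\beta}\frac{\sin\{\pi(\alpha_0+j)/b\}}{\sin(\pi j/b)}.\tag{4.3}$$

Every factor in (4.3) exceeds one, because $j<\alpha_0+j<b-j$. Thus the oracle rate is always attained, although functional regression itself typically has logarithmic rates (Mas, 2012). The oracle constant is attained if and only if $\beta\le1$, that is, $|\rho|\le\gamma_0$. For $\alpha_0=4$ and $\beta=2$ the ratio is $1+\sqrt2$, so that matching the oracle takes about $34$ times as many observations.

### 4.3. Calibration of extreme conditional VaR

The average violation probability of the forecasts $\widehat m_t+\widehat\sigma_t\mu$ is
$$\bar p(\mu)=\frac1N\sum_{t=1}^nw_t\,\overline F\Big(\frac{\mu-M_t}{\Sigma_t}\Big).$$
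This is the quantity examined by tests of unconditional coverage. Let $p=p_n$ be such that $d_n=\log\{k/(np)\}\to\infty$ and $d_n=o(\sqrt k)$. Define the standardized calibration error
$$\mathrm{err}_n(\mu)=\frac{\sqrt k}{d_n}\log\frac{\bar p(\mu)}p .$$

**Theorem 4.4.** *(i) Under the conditions of Theorem 4.1, $\mathrm{err}_n(\widehat\mu)\xrightarrow{d}\mathcal N(0,\Pi_J^2)$.*

*(ii) In the setting of Theorem 4.2, with the first stage $(1,0,1)$, all statistics $\widetilde\mu_n$ satisfy*
$$\liminf_{n\to\infty}\ \sup_{(m,\sigma)\in\mathcal S(r_n),\ F\in\mathcal F_n}\mathbb E\,\mathcal L\big(\mathrm{err}_n(\widetilde\mu_n)\big)\ge\mathbb E\,\mathcal L(\Pi_{J(\delta)}\mathcal Z).$$

**Remark 4.3.** The average over dates is essential. Take $\theta=0$ in Lemma A.4. Up to an event of vanishing probability, $\sigma(X_{n+1})$ is then independent of the sample and of $X_{n+1}$. It has nondegenerate fluctuations of order $n^{-\delta'}$, where $\delta'>\delta$ is arbitrarily close to $\delta$. Hence, when $d_n=n^{o(1)}$, the conditional VaR at a new curve cannot be estimated uniformly with relative error $O_{\mathbb P}(d_n/\sqrt k)$.

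## 5. Conclusion

A small predictable error in the volatility changes only the scale of the residual tail. An error in the mean adds terms of relative order $y^{-1},y^{-2},\dots$ to that tail. We have shown that exactly $J(\delta)$ of these terms must be estimated from the extremes themselves, and that this determines the optimal accuracy of both the tail index and the calibration of VaR.

The results are asymptotic and describe the worst case near a given model. The lower bounds use Assumption 2 for a single value of $D$. Corollary 4.1 and Theorem 4.3 therefore also hold for covariates with a bounded density on $\mathbb R^d$, once $d$ is large enough. The exact bound over smoothness classes in low dimension remains open.

## Appendix A: Preliminary results

Let $\nu(dx)=\alpha_0x^{-\alpha_0-1}dx$ on $(0,\infty)$. For $b<\infty$, put $W_b(x)=x^b/(1+x^b)$ and $[s]=(b/\pi)\sin(\pi s/b)$. For $b=\infty$, put $W_b(x)=\mathbf 1\{x>1\}$ and $[s]=s$. The case $b=\infty$ of the first lemma is a limiting form of the Müntz distance formula.

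**Lemma A.1.** *Let $a>0$ and $a+2J<b\le\infty$. There is a function $P(x)=\log x+\sum_{j=0}^Je_jx^{-j}$ such that, for $0<s<b-J$,*
$$\int_0^\infty P(x)W_b(x)x^{-s-1}dx=\Psi(s):=\frac1{[s]^2}\prod_{j=0}^J\frac{[a+j-s]}{[a+j]}\prod_{j=1}^J\frac{[j]}{[s+j]}.\tag{A.1}$$
*For $b=\infty$ it is the function (3.1). If $a=\alpha_0$, then $P$ is orthogonal to $1,x^{-1},\dots,x^{-J}$ in $L^2(W_b\,d\nu)$, and*
$$Q:=\int P^2W_b\,d\nu=\frac{\alpha_0}{[\alpha_0]^3}\prod_{j=1}^J\frac{[j]^2}{[\alpha_0+j]^2}.\tag{A.2}$$
*If moreover $b<\infty$, then $\int P^2W_b(1-W_b)\,d\nu=\alpha_0Q/b$.*

*Proof.* For $0<s<b$ we have $\int W_b\,x^{-s-1}dx=1/[s]$. The left side of (A.1) is therefore $-(1/[s])'+\sum_je_j/[s+j]$.

Modulo $b$, the function $\Psi$ has a double pole at $0$ with leading coefficient $1$, at most simple poles at $-1,\dots,-J$, and no other poles. Let $e_j$ be its residue at $-j$. If $b=\infty$, then (A.1) is the partial fraction expansion of $\Psi$, and evaluating the residues gives (3.1). If $b<\infty$, both sides change sign under $s\mapsto s+b$ and tend to zero as $|\operatorname{Im}s|\to\infty$. Their difference is entire, so it vanishes by Liouville's theorem.

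Now let $a=\alpha_0$. Orthogonality is the identity $\Psi(\alpha_0+j)=0$ for $0\le j\le J$. It gives $Q=\int P\log x\,W_b\,d\nu=-\alpha_0\Psi'(\alpha_0)$, which is (A.2). Finally, $xW_b'=bW_b(1-W_b)$, and integration by parts yields
$$b\int P^2W_b(1-W_b)\,d\nu=\alpha_0Q-2\int P\cdot xP'\,W_b\,d\nu .$$
The last integral is zero because $xP'$ lies in the span of $1,\dots,x^{-J}$. ∎

**Lemma A.2.** *There is a first stage, depending only on $P_X$ and the data, that satisfies Assumption 3 with $\delta=0$. It does so uniformly over processes obeying Assumption 1, $(m,\sigma)\in\mathcal S$ and (2.1).*

*Proof.* By separability, there are $\ell_n\to0$ and at most $\log n$ disjoint Borel cells of diameter at most $\ell_n$ whose union has $P_X$-probability tending to one. Use the first $n_0=\lceil\sqrt n\rceil$ visits to each cell for training. At every later visit set $w_t=1$, and let $\widehat m_t$ and $\widehat\sigma_t$ be the mean and standard deviation of the training responses of that cell. Set $w_t=0$ at all other dates. Then $\mathbb E(n-N)\le o(n)+n_0\log n=o(n)$.

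The visiting times are predictable. Hence the training innovations of a cell form an initial segment of an i.i.d. sequence with law $F$. By the von Bahr–Esseen inequality, the empirical first and second moments of $n_0$ such variables have errors whose absolute moment of order $\chi/2$ is $O(n_0^{1-\chi/2})$. By Markov's inequality and a union bound, all these errors are at most $1/\log n$ with probability tending to one.

In a cell containing the point $x$, we have $Y_t=m(x)+\sigma(x)\varepsilon_t+O(\ell_n)(1+|\varepsilon_t|)$. The triangle inequality for the empirical $L^2$ norm now gives the claim, with $r_n=C(\ell_n+1/\log n)$. ∎

In the upper bounds we replace $w_t$ by the predictable variable $w_t\mathbf 1\{|M_t|\vee|\Sigma_t-1|\le r_n\}$. This changes the statistics only on an event of vanishing probability. The next lemma uses a martingale decomposition of the residual empirical process, as in Koul and Ossiander (1994).

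**Lemma A.3.** *Assume the conditions of Theorem 4.1, and let $\Lambda=(N/k)\bar p$. There are random variables with $A_0\to1$ and $A_1,\dots,A_J\to0$ in probability such that*
$$\sup_{x\ge1}x^\alpha\Big|\Lambda(\bar Z+\widehat ux)-\sum_{j=0}^JA_jx^{-\alpha-j}\Big|=o_{\mathbb P}(k^{-1/2}).\tag{A.3}$$
*For every $\varphi$ in the span of $\log x,1,x^{-1},\dots,x^{-J}$,*
$$\sqrt k\Big\{\mathbb T_n\varphi-\sum_{j=0}^JA_j(\alpha+j)\int_1^\infty\varphi\,x^{-\alpha-j-1}dx\Big\}\xrightarrow{d}\mathcal N\Big(0,\int_1^\infty\varphi^2d\nu\Big).\tag{A.4}$$

*Proof. Step 1: the threshold.* Since $r_n=o(\eta_n)$, condition (2.2) gives, for $w_t=1$ and $x\ge1-\eta_n/2$,
$$\mathbb P(Z_t>ux\mid\mathcal G_{t-1})=\frac kn\,\Sigma_t^\alpha\Big(x-\frac{M_t}u\Big)^{-\alpha}\{1+O(\eta_nk^{-1/2})\}.\tag{A.5}$$
On this range, the martingale sum
$$\mathbb M(x)=\sqrt k\Big\{\frac1k\sum_tw_t\mathbf 1\{Z_t>ux\}-\Lambda(ux)\Big\}$$
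satisfies $\mathbb E\,\mathbb M(x)^2\le Cx^{-\alpha}$. Also $\Lambda(ux)=(N/n)x^{-\alpha}\{1+O(r_n)\}$, and $k^{-1/2}=o(r_n)$. Evaluating at $x=1\pm C_1r_n$ for a large constant $C_1$ shows that $\xi=(\bar Z+\widehat u)/u$ satisfies $|\xi-1|\le C_1r_n$ with probability tending to one.

The martingale $\sum w_t\Sigma_t\varepsilon_t$ has variance $O(n)$, so $\bar Z=N^{-1}\sum w_tM_t+O_{\mathbb P}(n^{-1/2})$. It follows that $\bar Z=O_{\mathbb P}(r_n)$, that $\widehat u/u\to1$ in probability, and that
$$\frac1n\sum_tw_t\Sigma_t^\alpha(M_t-\bar Z)=O_{\mathbb P}(r_n^2+n^{-1/2}).\tag{A.6}$$

*Step 2: the drift.* Sum (A.5) at the point $(\bar Z+\widehat ux)/u$ and expand by the binomial series. The coefficient of $x^{-\alpha-j}$ is
$$A_j=\frac{(\alpha)_j}{j!}\Big(\frac u{\widehat u}\Big)^\alpha\frac1n\sum_tw_t\Sigma_t^\alpha\Big(\frac{M_t-\bar Z}{\widehat u}\Big)^j=O_{\mathbb P}\{(r_n/u)^j\}.$$
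The terms beyond order $i$ sum to $O_{\mathbb P}\{(r_n/u)^{i+1}\}x^{-\alpha}$, uniformly in $x\ge1$. For $J\ge1$, (A.3) follows from (4.1). For $J=0$, take $i=1$ and note that $A_1=O_{\mathbb P}\{(r_n^2+n^{-1/2})/u\}$ by (A.6). Then (A.3) again follows from (4.1).

*Step 3: continuity of $\mathbb M$ at $1$.* Take a grid through $1$, of mesh $\eta_nk^{-1/2}\ge1/k$, on $|x-1|\le2C_1r_n$. By (A.5), for grid points $x<x'$ the conditional probability of $\{ux<Z_t\le ux'\}$ is at most $C(k/n)(x'-x)$. Rosenthal's inequality for martingales gives
$$\mathbb E|\mathbb M(x')-\mathbb M(x)|^4\le C\{(x'-x)^2+(x'-x)/k\}\le C(x'-x)^2.$$
Under such a bound on the increments, the maximal inequality of Billingsley (1999, Theorem 10.2) gives $\mathbb P\{\max|\mathbb M(x)-\mathbb M(1)|>\epsilon\}\le Cr_n^2\epsilon^{-4}$, the maximum being over the grid. Between grid points, monotonicity of the two terms of $\mathbb M$ adds at most $C\eta_n$. Hence $\mathbb M(\xi)=\mathbb M(1)+o_{\mathbb P}(1)$.

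*Step 4: the limit.* By integration by parts and (A.3), the left side of (A.4) equals
$$\varphi(1)\mathbb M(\xi)+\frac u{\widehat u}\int_\xi^\infty\varphi'\Big(\frac{ux-\bar Z}{\widehat u}\Big)\mathbb M(x)\,dx+o_{\mathbb P}(1).$$
Since $\alpha_0>2$, we have $\int_{1-\eta_n/2}^\infty\mathbb E|\mathbb M|\le C$ and $\int_{|x-1|\le C_1r_n}\mathbb E|\mathbb M|\to0$. The functions $\varphi'$ and $x\varphi''$ are bounded on $[1/2,\infty)$. The last display is therefore $\varphi(1)\mathbb M(1)+\int_1^\infty\varphi'\mathbb M+o_{\mathbb P}(1)$.

The leading term is the sum of the variables $k^{-1/2}w_t\varphi(Z_t/u)\mathbf 1\{Z_t>u\}$, each centred given $\mathcal G_{t-1}$. By (A.5), their conditional variances sum to $\int_1^\infty\varphi^2d\nu+o_{\mathbb P}(1)$, and their fourth moments sum to $O(1/k)$. The martingale central limit theorem gives (A.4). ∎

The next lemma is the core of the lower bounds. Hiding a rapidly oscillating random mean function in the noise is a known device (Wang, Brown, Cai and Levine, 2008). Here it has to be combined with a deconvolution that leaves the centre of the observed distribution almost unchanged while keeping the innovation tail exactly Pareto.

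**Lemma A.4.** *Assume the setting of Theorem 4.2, and write $u=u_0$ and $J=J(\delta)$. Let $P(x)=\log x+\sum_{j=0}^Je_jx^{-j}$ have arbitrary real coefficients. Let $W:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,x_1]$ and to $1$ on $[x_2,\infty)$, where $0<x_1<x_2$. For each $\theta\in\mathbb R$ and all large $n$, there are a law $F_\theta$ and a random pair $(m,\sigma)\in\mathcal S(r_n)$ with the following properties.*

*(i) The law $F_\theta$ has mean $0$, variance $1$, and density $\alpha_\theta c_\theta y^{-\alpha_\theta-1}\{1+h_\theta(y)\}$ on $[2x_0,\infty)$, where $\alpha_\theta=\alpha_0-\theta/\sqrt k$. It satisfies (2.1).*

*(ii) The function $h_\theta$ vanishes beyond $x_2u\{1+o(1)\}$, and $\sqrt k\,h_\theta(ux)\to-\theta P(x)\{1-W(x)\}$ for every $x>0$. For some $\beta'<\kappa/\{2\gamma_0(1-\kappa)\}$, we have $\sqrt k\,|h_\theta(ux)|\le Cx^{-\beta'}$ whenever $ux\ge2x_0$.*

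*(iii) Up to $o(1)$ in total variation, the pairs $(m(X_t),\sigma(X_t))$, $t\le n$, are i.i.d. and independent of the covariates and innovations. Let $\mathbb Q_\theta$ be the resulting law of the sample. Under $\mathbb Q_0$,*
$$\log\frac{d\mathbb Q_\theta}{d\mathbb Q_0}=\theta S_n-\frac{\theta^2I_W}2+o_{\mathbb P}(1),\qquad S_n\xrightarrow{d}\mathcal N(0,I_W),\qquad I_W=\int P^2W^2d\nu.\tag{A.7}$$
*The survival function $\overline G_\theta$ of $Y_t$ under $\mathbb Q_\theta$ satisfies, uniformly in $y\ge2x_2u$,*
$$\log\{\overline G_\theta(y)/\overline G_0(y)\}=\theta k^{-1/2}\log(y/u)+O(k^{-1/2}).\tag{A.8}$$

*Proof.* Choose $\delta'\in(\delta,\kappa/2)$ with $J(\delta')=J$, and put $\tau=n^{-\delta'}$. Let $\omega=k^{-1/2}u^J\tau^{-(J\vee2)}$ if $J\ge1$, and $\omega=0$ if $J=0$. By the definition of $J(\delta')$, $\omega$ is polynomially small. We can therefore fix $\beta'$ with
$$J<\beta'<\frac\kappa{2\gamma_0(1-\kappa)},\qquad\omega=O(k^{-1/2}u^{\beta'}).$$
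Note that $k^{-1/2}u^{\beta'}\to0$. Constants below may depend on $\theta$.

*Step 1: the law of location and scale.* Write $\mathsf c(v)=\cos2\pi v$ and $\mathsf s(v)=\sin2\pi v$. The functions $\mathsf c^i$ and $\mathsf s\mathsf c^i$, $0\le i\le J$, are linearly independent in $L^2[0,1]$, so their span has a dual basis. If $J\ge1$, let $\zeta_1$ be the element dual to $\mathsf{sc}$, and let $\zeta_j$ be the element dual to $\mathsf c^j$ for $2\le j\le J$. Put
$$\zeta=\sum_{j=1}^J\binom{\alpha_0+j}j^{-1}\frac{e_ju^j}{\sqrt k\,\tau^{j\vee2}}\,\zeta_j .$$
This trigonometric polynomial has mean zero, and it and each of its derivatives are $O(\omega)$.

Under $E_\theta$, let $V$ have density $1+\theta\zeta$ on $[0,1]$, and set
$$M=\tau\mathsf c(V),\qquad\Sigma=\{1+\tau\mathsf s(V)\}^{\gamma_0}.$$
By duality, $E_\theta M=0$, $E_\theta\Sigma^{\alpha_0}=1$ and
$$\binom{\alpha_0+j}j(E_\theta-E_0)[\Sigma^{\alpha_0}M^j]=\frac{\theta e_ju^j}{\sqrt k},\qquad1\le j\le J.\tag{A.9}$$
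For $j>J$ we have $|(E_\theta-E_0)[\Sigma^{\alpha_0}M^j]|\le C\omega\tau^j$.

Define the mixing operator
$$K_\theta\phi(y)=E_\theta\big[\Sigma^{-1}\phi\{(y-M)/\Sigma\}\big].$$
It preserves $\int\phi$ and multiplies $\int y\phi$ by $E_\theta\Sigma$. The density $g_0=K_0f_0$ has mean zero, and $g_0/f_0=1+O(\tau)$ uniformly.

*Step 2: the effect on the tail.* For $y>0$, let
$$p_\theta(y)=\alpha_0c_0y^{-\alpha_0-1}\exp\big[\theta k^{-1/2}\{e_0+\log(y/u)\}\big],$$
which is a multiple of $y^{-\alpha_\theta-1}$. Let $R_\theta(a,y)=E_\theta[\Sigma^a(1-M/y)^{-a-1}]$. For $y\ge2x_0$, define $H$ by
$$1+H(y)=\frac{K_\theta p_\theta(y)}{g_0(y)}=\frac{p_\theta(y)}{p_0(y)}\,\frac{R_\theta(\alpha_\theta,y)}{R_0(\alpha_0,y)}.\tag{A.10}$$
We have $R_\theta=1+O(\tau)$ and $\partial_aR_\theta=O(\tau)$. Also $\omega\tau^{J+1}\le k^{-1/2}u^J$. The binomial series and (A.9) therefore give
$$R_\theta(\alpha_\theta,y)-R_0(\alpha_0,y)=\frac1{\sqrt k}\Big\{\theta\sum_{j=1}^Je_j\Big(\frac uy\Big)^j+O\Big(\tau+\frac{u^J}{|y|^{J+1}}\Big)\Big\}.\tag{A.11}$$
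Consequently, for every $\epsilon>0$,
$$\sup_{x\ge\epsilon}x^{-\epsilon}\big|\sqrt k\,H(ux)-\theta P(x)\big|\to0.\tag{A.12}$$
The right side of (A.10) is analytic, and (A.11) remains valid, on $\operatorname{Re}y\ge1$. Cauchy's estimates on discs of radius $y/2$ give, for each $i\ge0$,
$$|y^iH^{(i)}(y)|\le C_ik^{-1/2}(u/y)^{\beta'},\qquad2x_0\le y\le2x_2u.\tag{A.13}$$

*Step 3: deconvolution.* Fix smooth functions $\phi_0,\phi_1$ supported in $[-1,1]$ with $\int y^i\phi_j=\mathbf 1\{i=j\}$ for $i,j\in\{0,1\}$. Put $B\phi=\phi-\phi_0\int\phi-\phi_1\int y\phi$. Let $W_*$ be a smooth cutoff equal to $0$ below $x_0$ and to $1$ above $3x_0/2$. Define
$$g_\theta=g_0+B[W(\cdot/u)Hg_0],\qquad\widetilde f=f_0+B[W_*(p_\theta-f_0)],\qquad\Delta=g_\theta-K_\theta\widetilde f.$$
Here $g_\theta$ is the density that we want $Y_t$ to have. Both $g_\theta$ and $\widetilde f$ have integral one and first moment zero, so $\int\Delta=\int y\Delta=0$. By (A.12), the coefficients of $\phi_0$ and $\phi_1$ in $g_\theta$ are $O(u\sqrt k/n)$.

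Introduce the weight $\varpi(y)=k^{-1/2}\{u/(1+y_+)\}^{\beta'}$, which tends to zero uniformly, and the norms
$$\|\phi\|_l=\max_{i\le l}\ \sup_y\frac{(1+|y|)^i|\phi^{(i)}(y)|}{\varpi(y)f_0(y)}.$$
We claim that $\|\Delta\|_l=O(1)$ for every $l$. For $y\ge2x_0$ we have $K_\theta\widetilde f=(1+H)g_0$, so
$$\Delta(y)=-\{1-W(y/u)\}H(y)g_0(y),\tag{A.14}$$
and (A.13) applies. For $y\le2x_0$, write
$$\Delta=(K_0-K_\theta)f_0+(g_\theta-g_0)-K_\theta(\widetilde f-f_0).$$
The three terms, and their $i$-th derivatives multiplied by $(1+|y|)^i$, are respectively $O(\omega)f_0$, $O(k^{-1/2})f_0$ and $O(k^{-1/2}\log n)f_0$. This proves the claim.

The map $y\mapsto(y-M)/\Sigma$ moves $y$ by $O\{\tau(1+|y|)\}$. Over such a distance $\varpi f_0$ changes by a bounded factor. The mean value theorem therefore gives
$$\|(\mathrm{Id}-K_\theta)\phi\|_l\le C_l\,\tau\|\phi\|_{l+1}.$$
Fix an integer $l_0$ with $\tau^{l_0}\le1/n$, and put
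$$f_\theta=\widetilde f+\sum_{i=0}^{l_0-1}(\mathrm{Id}-K_\theta)^i\Delta.$$
For $\theta=0$ this is $f_0$. In general,
$$f_\theta=\widetilde f+\Delta+O(\tau\varpi f_0),\qquad K_\theta f_\theta=g_\theta-(\mathrm{Id}-K_\theta)^{l_0}\Delta=g_\theta+O(f_0/n).\tag{A.15}$$
By (A.14), every $(\mathrm{Id}-K_\theta)^i\Delta$ with $i\le l_0$ vanishes beyond $x_2u(1+C\tau)$, so $f_\theta=p_\theta$ there. Below $2x_2u$, the ratio $f_\theta/f_0$ tends to one uniformly. Each $(\mathrm{Id}-K_\theta)^i\Delta$ has zero integral and zero first moment. Hence $f_\theta$ is a positive probability density with mean zero, and its absolute moment of order $\chi$ converges to that of $f_0$.

Let $v^2$ be its variance. By (A.12) and (A.15),
$$E_\theta M^2+v^2E_\theta\Sigma^2=\int y^2K_\theta f_\theta=\int y^2g_0+O(k^{-1/2})=1+O(\tau),$$
so $v=1+O(\tau)$. Let $F_\theta$ have density $vf_\theta(vy)$. Then $c_\theta=c_0+O(\tau+k^{-1/2}\log n)$ and $h_\theta(y)=(f_\theta/p_\theta)(vy)-1$. This gives (i). Part (ii) follows from (A.12)–(A.15).

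*Step 4: smooth random operators.* Take $D>3q/\delta'$, a map $T$ as in Assumption 2, and $\ell=n^{-3/D}$. Let $\psi$ be a smooth function on $\mathbb R^D$ that equals $1$ on $[0,1]^D$ and vanishes outside $(-1,2)^D$. With independent uniform variables $U_i$ on $[0,1]$, put
$$U(x)=\sum_{i\in\mathbb Z^D}U_i\,\psi(Tx/\ell-i).$$
At every $x$, at least one $U_i$ has coefficient exactly one. Hence $U(x)$ is uniform modulo one.

Let $\Gamma(s)=s+\theta\int_0^s\zeta$. This is a diffeomorphism of $\mathbb R$ with $\Gamma(s+1)=\Gamma(s)+1$, and each derivative of its inverse is bounded uniformly in $n$. Modulo one, $V(x)=\Gamma^{-1}\{U(x)\}$ has density $1+\theta\zeta$. Define
$$m(x)=\tau\mathsf c\{V(x)\},\qquad\sigma(x)=v\big[1+\tau\mathsf s\{V(x)\}\big]^{\gamma_0}.$$
For every realization, $m$ and $\sigma-1$ are $O(\tau)=o(r_n)$, and their derivatives up to order $q$ are $O(\tau\ell^{-q})=o(1)$. Thus $(m,\sigma)\in\mathcal S(r_n)$.

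Outside an event of probability $O(n^2\ell^D)=O(1/n)$, the points $TX_t$ are pairwise more than $3\ell$ apart in the maximum norm. The values $U(X_t)$ then depend on disjoint sets of the $U_i$. Given the covariates, the pairs $(m(X_t),\sigma(X_t))$ are therefore i.i.d. copies of $(M,v\Sigma)$. This is the first assertion of (iii). Under $\mathbb Q_\theta$, the $Y_t$ are i.i.d. with density $K_\theta f_\theta$ and independent of the covariates.

*Step 5: local asymptotic normality.* Let $L_\theta=K_\theta f_\theta/g_0-1$. By (A.15),
$$L_\theta(y)=W(y/u)H(y)+O(u\sqrt k/n).$$
Since $u^2k/n=c_0u^{2-\alpha_0}\to0$, it follows from (A.12) that
$$n\int\big\{L_\theta(y)-\theta k^{-1/2}(PW)(y/u)\big\}^2g_0(y)\,dy\to0.\tag{A.16}$$
Let $S_n$ be the sum of the variables $k^{-1/2}(PW)(Y_t/u)$, centred under $\mathbb Q_0$. Their variances sum to $I_W+o(1)$ and their fourth moments sum to $O(1/k)$, so $S_n\xrightarrow{d}\mathcal N(0,I_W)$. These moment bounds, (A.16) and $\int L_\theta g_0=0$ give
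$$\sum_tL_\theta(Y_t)=\theta S_n+o_{\mathbb P}(1),\qquad\sum_tL_\theta(Y_t)^2=\theta^2I_W+o_{\mathbb P}(1),\qquad\max_t|L_\theta(Y_t)|=o_{\mathbb P}(1).$$
Expanding $\sum_t\log\{1+L_\theta(Y_t)\}$ proves (A.7).

Finally, for $y\ge2x_2u$ we have $K_\theta f_\theta=(1+H)g_0$. By (A.10) and (A.11), $\log\{1+H(y)\}=\theta k^{-1/2}\log(y/u)+O(k^{-1/2})$ on this range. Integration gives (A.8). ∎

## Appendix B: Proof of main results

We use the Hájek–Le Cam minimax theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). If (A.7) holds for every $\theta\in\mathbb R$, then for every loss $\mathcal L$ and all statistics $\widetilde\theta_n$,
$$\sup_{\Theta\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\theta\in\Theta}\ \mathbb E_{\mathbb Q_\theta}\mathcal L(\widetilde\theta_n-\theta)\ge\mathbb E\,\mathcal L(I_W^{-1/2}\mathcal Z).\tag{B.1}$$

### Proof of Theorem 4.1

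Take $b=\infty$ in Lemma A.1, so that $Q=\{J!/(\alpha_0)_{J+1}\}^2=\gamma_0^2/\Pi_J^2$. By (A.4) and (A.1), the coefficients of the polynomial $(a)_{J+1}\mathbb T_nP_a$ converge in probability to those of
$$(a)_{J+1}\int_1^\infty P_a\,d\nu=\frac{J!\,(a-\alpha_0)_{J+1}}{(\alpha_0)_{J+1}}.$$
The limit has degree $J+1$ and the simple real roots $\alpha_0,\alpha_0-1,\dots,\alpha_0-J$. Hence $\widehat\alpha\to\alpha_0$ in probability.

The same display shows that $a\mapsto\int_1^\infty P_a\,d\nu$ has derivative $Q$ at $\alpha_0$. By the mean value theorem,
$$0=\mathbb T_nP_{\widehat\alpha}=\mathbb T_nP_\alpha+(\widehat\alpha-\alpha)\{Q+o_{\mathbb P}(1)\}.$$
The left side of (A.4) is linear in $\varphi$, and the coefficients of $P_\alpha$ converge to those of $P_{\alpha_0}$. Thus (A.4) applies to $\varphi=P_\alpha$. All its drift terms vanish by (A.1), so $\sqrt k\,\mathbb T_nP_\alpha\xrightarrow{d}\mathcal N(0,Q)$. It follows that $\sqrt k(\widehat\alpha-\alpha)\xrightarrow{d}\mathcal N(0,1/Q)$. The delta method gives the variance $\gamma_0^4/Q=\gamma_0^2\Pi_J^2$. ∎

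### Proof of Theorem 4.2

Apply Lemma A.4 with $P=P_{\alpha_0}$, $x_1=1-2\epsilon$ and $x_2=1-\epsilon$. For large $n$, the law $F_\theta$ is exactly Pareto beyond $(1-\epsilon/2)u_0$, so $F_\theta\in\mathcal F_n$. Its tail index $\gamma_\theta$ satisfies $\sqrt k(\gamma_\theta-\gamma_0)\to\gamma_0^2\theta$.

The supremum of the risk is at least its average over the random pair $(m,\sigma)$. Since $\mathcal L$ is bounded, this average differs from the risk under $\mathbb Q_\theta$ by $o(1)$. Apply (B.1) to $\widetilde\theta_n=\sqrt k(\widetilde\gamma_n-\gamma_0)/\gamma_0^2$ and the loss $\mathcal L(\gamma_0^2\,\cdot)$, using the uniform continuity of $\mathcal L$. This gives the lower bound $\mathbb E\,\mathcal L(\gamma_0^2I_W^{-1/2}\mathcal Z)$. As $\epsilon\to0$, we have $I_W\to Q=\gamma_0^2/\Pi_J^2$, which completes the proof. ∎

### Proof of Corollary 4.1

The integer in the statement is $J(0)$. The lower bound is Theorem 4.2 with $r_n=1/\log n$. For the upper bound, use the first stage of Lemma A.2, and require that its accuracy be $o(\eta_n)$. Theorem 4.1 then holds along every sequence of models in the class, so the risk of $\widehat\gamma_J$ converges uniformly. ∎

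### Proof of Theorem 4.3

Define $u=u_0$ and $k$ by
$$u^b=2\beta c_0L^2n/z^2,\qquad k=nc_0u^{-\alpha_0}=z^2u^{2\beta}/(2\beta L^2).$$
Then $\kappa=2\beta/b$ and $\kappa/\{2\gamma_0(1-\kappa)\}=\beta$, so $J=J(0)$ is the number of positive integers smaller than $\beta$.

Take $P$ and $Q$ from Lemma A.1 with $a=\alpha_0$. Since $W_b=x^b(1-W_b)$, that lemma gives
$$I:=\int P^2W_b^2\,d\nu=\frac{2\beta Q}b,\qquad\int P^2(1-W_b)^2x^b\,d\nu=\int P^2W_b^2x^{-b}\,d\nu=\frac{\alpha_0Q}b.\tag{B.2}$$
We show that $\lambda_n\sim\lambda_n^*$, where
$$\lambda_n^*=\frac{\gamma_0^2z}{\sqrt{kI}}=\gamma_0^2Lu^{-\beta}\sqrt{b/Q}.\tag{B.3}$$

Let $W$ be a cutoff as in Lemma A.4 that equals $W_b$ on $[\epsilon,1/\epsilon]$, is at most $W_b$ on $(0,\epsilon)$, and is at least $W_b$ on $(1/\epsilon,\infty)$. Since $J<\beta$, dominated convergence shows that the integrals in (B.2), with $W$ in place of $W_b$, converge to the stated values as $\epsilon\to0$.

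*Step 1: lower bound.* Fix $0<\theta<z/\sqrt I$, and apply Lemma A.4 at $\pm\theta$ with $r_n=1/\log n$. By part (ii) and dominated convergence,
$$\int_{2x_0}^\infty h_{\pm\theta}^2\,y^{2\beta-1}dy\longrightarrow\frac{2\beta L^2\theta^2}{z^2\alpha_0}\int P^2(1-W)^2x^b\,d\nu .$$
As $\epsilon\to0$, the right side tends to $L^2\theta^2I/z^2<L^2$. Choose $\epsilon$ so small that $F_{\pm\theta}\in\mathcal H_n$ for large $n$ and $\theta\sqrt{I_W}<z$.

Suppose that, along a subsequence, (4.2) holds with $\lambda=\gamma_0^2\theta'/\sqrt k$ for some $\theta'<\theta$. Consider the test of $\mathbb Q_{-\theta}$ against $\mathbb Q_\theta$ that rejects when $\widetilde\gamma>\gamma_0$. Its two error probabilities sum to at most $2\Phi(-z)+o(1)$. By (A.7) and the Neyman–Pearson lemma, the sum is at least $2\Phi(-\theta\sqrt{I_W})+o(1)$. This is a contradiction. Letting $\theta'$ and $\theta$ increase to $z/\sqrt I$ gives $\liminf\lambda_n/\lambda_n^*\ge1$.

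*Step 2: upper bound.* We balance bias against variance, as in the theory of linear functionals (Donoho, 1994; Drees, 2001). For $a$ near $\alpha_0$, let $\widetilde P_a$ be the residual of $\log x$ after projection on $1,\dots,x^{-J}$ in $L^2(Wx^{-a-1}dx)$. Its coefficients are smooth in $a$. As $\epsilon\to0$, those of $\widetilde P_{\alpha_0}$ converge to those of $P$, because the Gram matrices converge.

Put $\psi_a=\widetilde P_aW$, extended by zero to $x\le0$. With the first stage of Lemma A.2, define
$$\mathcal R_n(a)=\frac1k\sum_tw_t\,\psi_a(Z_t/u),$$
and let $\widetilde\alpha$ be the zero of $\mathcal R_n$ nearest to $\alpha_0$.

Consider any sequence of models in the class. Let $\varphi$ be a continuous function that vanishes below $x_1$ and grows at most like a power of $\log x$. For $w_t=1$,
$$\mathbb E[\varphi(Z_t/u)\mid\mathcal G_{t-1}]=cu^{-\alpha}\Big\{\alpha\Sigma_t^\alpha\!\int\!\varphi(x)\Big(x-\frac{M_t}u\Big)^{-\alpha-1}\!dx+\alpha\!\int\!\varphi\Big(\frac{M_t}u+\Sigma_tx\Big)h(ux)\,x^{-\alpha-1}dx\Big\}.\tag{B.4}$$
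Here $cu^{-\alpha}\sim k/n$ by (2.1). The first term in braces tends to $\int\varphi\,d\nu$. By (2.3) and the Cauchy–Schwarz inequality, the absolute value of the second is at most
$$Lu^{-\beta}\Big\{\alpha_0\int\varphi^2x^{-b}\,d\nu+o(1)\Big\}^{1/2}.\tag{B.5}$$
Both statements hold uniformly in $t$.

For $\varphi=\psi_\alpha$, orthogonality removes the first $J+1$ terms of the binomial expansion of the first term in braces. What remains is $O\{(r_n/u)^{J+1}\}=o(u^{-\beta})$, since $J+1\ge\beta$. Applying (B.4) to $\psi_\alpha^2$ and $\psi_\alpha^4$ verifies the conditions of the martingale central limit theorem. Hence
$$\mathcal R_n(\alpha)=B_n+k^{-1/2}\mathcal Z_n,\qquad\mathcal Z_n\xrightarrow{d}\mathcal N\Big(0,\int\psi_{\alpha_0}^2d\nu\Big),$$
where $|B_n|$ is bounded by (B.5) with $\varphi=\psi_{\alpha_0}$.

Next apply (B.4) to $W\log x$, to the $Wx^{-j}$, and to their squares. This shows that $\mathcal R_n$ and $\mathcal R_n'$ converge in probability, uniformly near $\alpha_0$, to $\int\psi_a\,d\nu$ and its derivative. Differentiating the identity $\int\psi_ax^{-a-1}dx=0$ shows that this derivative at $\alpha_0$ equals $\widetilde Q=\int\widetilde P_{\alpha_0}^2W\,d\nu>0$. Therefore
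$$\widetilde\alpha-\alpha=-\mathcal R_n(\alpha)/\{\widetilde Q+o_{\mathbb P}(1)\}.$$
The sequence of models was arbitrary. So, for large $n$, the estimator $1/\widetilde\alpha$ satisfies (4.2) when $\lambda$ is any fixed multiple, greater than one, of
$$\frac{\gamma_0^2}{\widetilde Q}\Big[Lu^{-\beta}\Big\{\alpha_0\int\psi_{\alpha_0}^2x^{-b}d\nu\Big\}^{1/2}+\frac z{\sqrt k}\Big\{\int\psi_{\alpha_0}^2d\nu\Big\}^{1/2}\Big].$$
The ratio of this quantity to $\lambda_n^*$ does not depend on $n$. By (B.2), it tends to $(\alpha_0+2\beta)/b=1$ as $\epsilon\to0$. Hence $\limsup\lambda_n/\lambda_n^*\le1$.

*Step 3: the oracle.* Repeat both steps with $J=0$. For the lower bound, take $M=0$ and $\Sigma=1$ in Lemma A.4. Then $K_\theta$ is the identity, $f_\theta=g_\theta$, $m=0$ and $\sigma=v$. For the upper bound, take $\widehat m_t=0$. Then $M_t=0$, and the first term of (B.4) vanishes for $\varphi=\psi_\alpha$. Thus $\lambda_n^{\rm or}$ is asymptotic to (B.3) with $Q=\alpha_0/[\alpha_0]^3$. Both formulas of the theorem now follow from (A.2). ∎

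### Proof of Theorem 4.4

*Proof of (i).* Up to a scaling of its columns, the matrix in (3.2) converges to a Cauchy matrix, which is invertible. By (A.4) with $\varphi=x^{-i}$, and since $\widehat\alpha-\alpha=O_{\mathbb P}(k^{-1/2})$, we obtain $\widehat A_j-A_j=O_{\mathbb P}(k^{-1/2})$. In particular, $\sum_j\widehat A_jx^{-j}\to1$ in probability, uniformly in $x\ge1$. Hence $\log\widehat x=\gamma_0d_n\{1+o_{\mathbb P}(1)\}$.

By (A.3) and the definition of $\widehat x$,
$$\frac{\bar p(\widehat\mu)}p=\frac{\Lambda(\bar Z+\widehat u\widehat x)}{\sum_j\widehat A_j\widehat x^{-\widehat\alpha-j}}=\widehat x^{\,\widehat\alpha-\alpha}\{1+O_{\mathbb P}(k^{-1/2})\}.$$
Therefore $\mathrm{err}_n(\widehat\mu)=\gamma_0\sqrt k(\widehat\alpha-\alpha)+o_{\mathbb P}(1)$. The limit variance is $\gamma_0^2/Q=\Pi_J^2$.

*Proof of (ii).* Use the submodel from the proof of Theorem 4.2. By Lemma A.4(iii), we may treat the pairs $(m(X_t),\sigma(X_t))$ as i.i.d. For $\mu\ge2u_0$,
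$$\bar p(\mu)=c_\theta\mu^{-\alpha_\theta}\,\frac1n\sum_t\sigma(X_t)^{\alpha_\theta}\{1-m(X_t)/\mu\}^{-\alpha_\theta}.\tag{B.6}$$
Expand in powers of $1/\mu$ and bound the standard deviation of each coefficient. This gives $\bar p(\mu)=\overline G_\theta(\mu)\{1+O_{\mathbb P}(n^{-1/2})\}$, uniformly in $\mu\ge2u_0$.

Define the statistic
$$\widetilde\theta_n=-\frac{\alpha_0\sqrt k}{d_n}\log\frac{\overline G_0(\widetilde\mu_n)}p,$$
and let $\mathcal L$ be constant outside $[-C,C]$. On the event $|\mathrm{err}_n(\widetilde\mu_n)|\le C$ we have $\bar p(\widetilde\mu_n)\sim p$, because $d_n=o(\sqrt k)$. Since $\bar p(2u_0)\asymp k/n$ and $p=o(k/n)$, monotonicity and (B.6) then imply that $\widetilde\mu_n\ge2u_0$ and $\log(\widetilde\mu_n/u_0)\sim\gamma_0d_n$. By (A.8), on this event,
$$\mathrm{err}_n(\widetilde\mu_n)=\gamma_0(\theta-\widetilde\theta_n)+o_{\mathbb P}(1).$$
On the complementary event the loss takes its maximal value. Thus, for every $\theta$,
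$$\mathbb E\,\mathcal L\big(\mathrm{err}_n(\widetilde\mu_n)\big)\ge\mathbb E\,\mathcal L\big(\gamma_0(\widetilde\theta_n-\theta)\big)-o(1).$$
Apply (B.1) and let $I_W\to\gamma_0^2/\Pi_{J(\delta)}^2$. ∎
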